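\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mo}{\mathfrak{o}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lk}{\mathcal{L}_k}
\newcommand{\bp}{\boldsymbol{\Phi}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the threshold for universally consistent vertex nomination}
\author{Claude}
\date{Autonomous unpublished manuscript}
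\maketitle

\begin{abstract}
In vertex nomination, one is given a vertex of a graph $G_1$ and must rank the $n$ vertices of an unlabeled graph $G_2$ so that its counterpart appears among the first $k_n$. Lyzinski, Levin and Priebe proved that no rule is universally consistent when $k_n=o(n)$. Their counterexample is rebuilt for every $n$ and lets the two graphs behave differently, and they asked what remains once such dependence is excluded. We answer this for graphs drawn from one fixed, arbitrary graphon on shared latent positions, with arbitrary edgewise correlation. A rule consistent for all such models exists if and only if $\liminf k_n/n>0$. The impossibility holds already for two conditionally i.i.d.\ graphs, and it persists in the presence of seeds. Moreover, for every rule and every $\gamma<1/3$, there is a single graphon under which the Bayes scheme ranks the counterpart first, while the rule ranks it outside the first $n^\gamma$ places, with probability tending to one. At linear levels we compute the Bayes error and attain it without seeds and without any assumption of smoothness, finite rank, distinct eigenvalues or asymmetry.
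\end{abstract}

\section{Introduction}
\label{sec:intro}

Many network data sets record the same entities twice, with no key linking the two records. Searching one network for an entity known in the other is the two-graph form of \emph{vertex nomination} (VN) \cite{Fishkind,Patsolic,LLP}. Given a vertex of interest $v^*$ in $G_1$, a VN scheme orders the vertices of $G_2$. Its level-$k$ error is the probability that the counterpart of $v^*$ is not among the first $k$. A rule, meaning a sequence of schemes, is consistent if its error approaches the Bayes error, which is the least error attainable with knowledge of the distribution.

Lyzinski, Levin and Priebe introduced this framework and proved that universal consistency is impossible in it \cite[Corollary 28]{LLP}. For every rule, every $\epsilon\in(0,1)$ and every nondecreasing $k_n=o(|V(G_2)|)$, they exhibit a sequence of distributions whose Bayes error has upper limit $\epsilon$, while the error of the rule tends to one. Their adversary chooses a new distribution for each $n$, supported on the relabelings of one graph, and places the counterpart of $v^*$ where the scheme is unlikely to look.

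This leaves open how much of the theorem is due to the freedom of the adversary. In classification, universal consistency is asserted for a \emph{fixed} distribution, and it too fails if the distribution may change with the sample size \cite{Stone,DGL}. Sections 4 and 5 of \cite{LLP} therefore ask about nested models, about models in which corresponding vertices behave alike, and about i.i.d.\ or correlated draws from a latent position model. They also ask whether another loss function would admit a universally consistent rule.

In this paper we consider all pairs of $n$-vertex graphs that share their latent positions and their graphon, with any edgewise correlation. The model is fixed as $n$ grows. Our main result, Theorem~\ref{thm:main}, is that
\begin{center}
\emph{some rule is level-$(k_n)$ consistent for every such model\\ if and only if $\liminf k_n/n>0$.}
\end{center}
The negative half strengthens the theorem of \cite{LLP} for graphs of equal order. One fixed graphon suffices, the two graphs are conditionally i.i.d., and the rule can be beaten by a polynomial factor in list length at every large $n$ (Theorem~\ref{thm:neg}). The positive half shows that the condition $k_n=o(n)$ marks the exact boundary for these models (Theorem~\ref{thm:pos}). With seeds, the same threshold holds with $n$ replaced by the number of unseeded vertices.

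The rest of this section reviews related work and introduces the models. Section~\ref{sec:VN} defines VN schemes and their errors. Section~\ref{sec:Bayes} identifies and attains the Bayes error at linear levels. Section~\ref{sec:con} gives the impossibility theorem and the threshold, and Section~\ref{sec:disc} discusses what remains open. The proofs are collected in the appendices.

\subsection{Connections to earlier work}

The closest sequel to \cite{LLP} is the work of Agterberg et al.\ \cite{Agterberg}. Using block models whose blocks are permuted between the graphs, they show that infinitely many consistency classes are needed to cover all sequences of distributions. Consistent procedures are known under structural assumptions. Examples include low-rank models \cite{Zheng}, seeded random dot product graphs without edge correlation \cite{Qi}, and positively correlated inhomogeneous graphs \cite{RaczSridhar}. Zhang \cite{Zhang} matches graphs from a Lipschitz graphon without seeds. His loss compares edge probability matrices, so it does not distinguish alignments that differ by a symmetry of the graphon. Nomination does distinguish them, and must therefore confront the nonidentifiability discussed in \cite{ATP}.

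Our positive result builds on several known ideas. Comparing eigenvectors one at a time is due to Umeyama \cite{Umeyama}; see \cite{GongLi} for an analysis in a rotation-invariant Gaussian model. The $n^{-1/2}$ fluctuations of the spectrum of a kernel matrix were studied by Koltchinskii and Gin\'e \cite{KG}. Centering by singular value thresholding \cite{Chatterjee} before matching was proposed by Lyzinski and Sussman \cite{LS}. We add a proof that these fluctuations break every symmetry of every graphon, and a matching objective that handles correlation of unknown sign and support.

\subsection{Consistency in classical pattern recognition}

Stone \cite{Stone} proved that some classification rules approach the Bayes error under every distribution. The convergence can nevertheless be arbitrarily slow. This is shown by drawing one distribution at random, with independent signs at infinitely many scales \cite[Chapter 7]{DGL}. Random sign perturbations are also standard in lower bounds for graphon estimation \cite{GLZ}. Our counterexample uses this device. In VN, a list of length $o(n)$ demands ever finer resolution, so slow learning becomes inconsistency.

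\subsection{Notation and background}

\subsubsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The adjacency matrices of $G_1$ and $G_2$ are $A$ and $B$. A permutation $\tau$ acts by $(\tau B)_{\tau(i)\tau(j)}=B_{ij}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ are the operator, Frobenius and Schatten $4$-norms.

\subsubsection{Latent position pairs}

\begin{definition}[Latent position pair]
Let $(\Omega,\mu)$ be a standard probability space. Let $W:\Omega^2\to[0,1]$ and $C:\Omega^2\to\R$ be symmetric and measurable, with $C(x,y)$ a feasible covariance for two Bernoulli$(W(x,y))$ variables. Under $\theta=(\mu,W,C)$, graphs $G_1,G_2$ on $[n]$ are generated as follows.
\begin{itemize}
\item[i.] The latent positions $X=(X_1,\dots,X_n)$ are i.i.d.\ with law $\mu$.
\item[ii.] Given $X$, the pairs $(A_{ij},B_{ij})$, $i<j$, are independent. Both coordinates are Bernoulli$(W(X_i,X_j))$, and their covariance is $C(X_i,X_j)$.
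\end{itemize}
We let $\mathfrak F$ be the family of all such $\theta$, and $\mathfrak F_0$ the subfamily with $C=0$ and $1/4\le W\le3/4$.
\end{definition}

This is the exchangeable form of the $R$-$\operatorname{ER}(P)$ model of \cite{LLP}, and $W$ is its \emph{graphon}. The pair on $[n]$ is the restriction of the pair on $[n+1]$. We will return to the following two examples.

\begin{example}[Symmetric block model]
\label{ex:sbm}
Let $\mu$ be uniform on $\{1,2\}$ and $C=0$. Let $W(x,y)=p$ if $x=y$ and $W(x,y)=q\ne p$ otherwise.
\end{example}

\begin{example}[Partially correlated Erd\H{o}s--R\'enyi graphs]
\label{ex:er}
Let $\mu$ be uniform on $[0,1]$, $W=1/2$, and $C(x,y)=\frac{\rho}{4}\one\{x,y\le a\}$, where $0<|\rho|\le1$ and $0<a<1$.
\end{example}

\section{Vertex Nomination}
\label{sec:VN}

The vertex of interest is $v^*=1$. We fix $r=r_n\in\{2,\dots,n\}$, and call the vertices in $[r]$ \emph{candidates} and the others \emph{seeds}. The unseeded problem of \cite{LLP} is the case $r=n$.

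\begin{definition}[VN scheme, level-$k$ error]
The obfuscating function $\mo$ is a uniformly random permutation of the candidates, independent of everything else and fixing the seeds. A \emph{VN scheme} $\Phi$ maps $(A,\mo B)$ to an ordering of $[r]$. For $k\in[r-1]$, let $\Lk$ be the set of candidates $u$ such that $\mo(u)$ is among the first $k$. The \emph{level-$k$ error} and the \emph{level-$k$ Bayes error} are
$$L_k(\Phi;\theta)=\p_\theta(1\notin\Lk),\qquad L_k^*(\theta)=\min_\Phi L_k(\Phi;\theta).$$
\end{definition}

Put $p_u(A,B)=\p(u\in\Lk\mid A,B)$. Since $\mo$ is uniform, for every permutation $\tau$ of the candidates we have
\begin{equation}
\label{eq:equiv}
p_{\tau(u)}(A,\tau B)=p_u(A,B),\qquad \sum_{u\in[r]}p_u(A,B)=k.
\end{equation}

\begin{remark}[Relation to \cite{LLP}]
In \cite{LLP}, $\mo$ is fixed and schemes must be label-independent: the set of ranks given to each automorphism orbit of $G_2$ may not depend on $\mo$. This requirement costs nothing here. Both the Bayes scheme, which ranks by posterior probability, and the scheme of Section~\ref{sec:Bayes} become label-independent when run on a fixed representative of the isomorphism class of $G_2$ and transported back.

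Averaging over $\mo$ then only breaks ties within orbits. Under $\mathfrak F_0$, a permutation moving $t$ vertices moves at least $t(n-2)/2$ pairs, so it is an automorphism with probability at most $(3/4)^{t(n-2)/4}$. By a union bound, $G_2$ is asymmetric with probability $1-o(1)$, uniformly over $\mathfrak F_0$. Our negative results therefore also hold under the conventions of \cite{LLP}.
\end{remark}

\section{Bayes error and Bayes optimality at linear levels}
\label{sec:Bayes}

We begin with the candidates that no scheme can tell apart from $v^*$. Let $T$ and $T_C$ be the integral operators on $L^2(\mu)$ with kernels $W$ and $C$, and define
$$\Delta(x,y)=\big\|T\big(W(x,\cdot)-W(y,\cdot)\big)\big\|_{L^2},\qquad c(x)=\|T_C\,C(x,\cdot)\|_{L^2}^2.$$
For almost every $x$, we have $W(x,\cdot)\perp\ker T$ and $C(x,\cdot)\perp\ker T_C$. Hence, for $x,y$ outside a null set, $\Delta(x,y)=0$ exactly when $W(x,\cdot)=W(y,\cdot)$ a.e., and $c(x)=0$ exactly when $C(x,\cdot)=0$ a.e. Set
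$$s(u)=\Delta(X_1,X_u)+\one\{u\ne1\}\big(c(X_1)+c(X_u)\big),\qquad \I=\{u\in[r]:s(u)=0\}.$$

\begin{lemma}
\label{lem:twin}
Every scheme satisfies $\p(1\in\Lk\mid X)=\E\big[\,|\Lk\cap\I|\mid X\big]/|\I|$. In particular, $L_k^*(\theta)\ge\E(1-k/|\I|)_+$.
\end{lemma}

To meet this bound without knowing $\theta$, we estimate the two parts of $s(u)$ separately.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $A/n$, with orthogonal eigenvectors $\hat f_a$ of Euclidean length $\sqrt n$. Define $\hat\lambda'_a,\hat f'_a$ in the same way from $B$. Writing $m_p(f)=n^{-1}\sum_if(i)^p$, choose the sign of each $\hat f_a'$ so that
\begin{equation}
\label{eq:sign}
\sum_{p\in\{3,5,7\}}m_p(\hat f_a)\,m_p(\hat f'_a)\ge0.
\end{equation}
Then put
$$\hat\Delta(v,u)=\Big(\sum_{a=1}^n\big(\hat\lambda_a^2\hat f_a(v)-(\hat\lambda_a')^2\hat f'_a(u)\big)^2\Big)^{1/2}.$$

\begin{proposition}
\label{prop:align}
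For every $\theta\in\mathfrak F$, $\max_{v,u}|\hat\Delta(v,u)-\Delta(X_v,X_u)|\to0$ in probability, uniformly over the permitted choices of eigenvectors.
\end{proposition}

No rotation between the two embeddings is needed, even if $T$ has repeated eigenvalues. The latent positions are common to both graphs and perturb the leading eigenvalues at order $n^{-1/2}$, whereas the edges perturb them only at order $n^{-1}$. The proof, in Appendix~\ref{app:align}, shows that the common perturbation always splits the eigenvalues and determines the relative signs.

For the second part, let $\hat P$ be obtained from $A$ by discarding the eigenvalues of absolute value below $n^{4/5}$ and then clipping the entries to $[0,1]$. Put $\bar A=A-\hat P$, and define $\bar B$ likewise from $B$. For a permutation $\pi$ of $[n]$, let $Z^\pi_{ij}=\bar A_{ij}\bar B_{\pi(i)\pi(j)}$. Let $\mathcal P$ be the set of $\pi$ maximizing $\|Z^\pi\|_4$. With $c_i(Z)=n^{-3}(Z^4)_{ii}$, define
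$$\hat c(v,u)=\frac1{|\mathcal P|}\sum_{\pi\in\mathcal P}\one\{\pi(v)\ne u\}\big(c_v(Z^\pi)+c_{\pi^{-1}(u)}(Z^\pi)\big).$$

\begin{proposition}
\label{prop:corr}
For every $\theta\in\mathfrak F$,
$$\max_{v,u}\E\Big|\hat c(v,u)-\one\{v\ne u\}\big(c(X_v)+c(X_u)\big)\Big|\to0.$$
\end{proposition}

The scheme $\hat\Phi_n$ lists the candidates in increasing order of $\hat s(u)=\hat\Delta(1,u)+\hat c(1,u)$, breaking ties arbitrarily. Relabeling $B$ merely relabels these scores, so the list can be computed from $(A,\mo B)$. The scores make no use of the seed labels.

\begin{theorem}
\label{thm:pos}
For every $\theta\in\mathfrak F$, every sequence $(r_n)$ and every $\delta>0$, uniformly over $\delta r_n\le k<r_n$,
$$L_k(\hat\Phi_n;\theta)=L_k^*(\theta)+o(1)=\E(1-k/|\I|)_++o(1).$$
\end{theorem}

The proofs for this section are in Appendix~\ref{app:pos}. In the following examples, $r=n$ and $k_n/n\to t>0$.

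\medskip
\noindent{\bf Example~\ref{ex:sbm}, continued.}
Here $|\I|/n\to1/2$, so the Bayes error tends to $(1-2t)_+$. The blocks are interchangeable in the model. However, their sizes differ by order $\sqrt n$, and \eqref{eq:sign} uses this to pair them correctly.

\medskip
\noindent{\bf Example~\ref{ex:er}, continued.}
If $X_1\le a$ then $\I=\{1\}$, and otherwise $|\I|/n\to1-a$. The Bayes error tends to $(1-a-t)_+$. Correlation helps even when $v^*$ carries none, because the correlated vertices can be moved to the end of the list.

\section{VN consistency}
\label{sec:con}

\begin{definition}
A rule $\bp=(\Phi_n)$ is \emph{level-$(k_n)$ consistent} for $\theta$ if $L_{k_n}(\Phi_n;\theta)-L^*_{k_n}(\theta)\to0$.
\end{definition}

Theorem~\ref{thm:pos} gives one rule that is consistent for every $\theta\in\mathfrak F$ at all linear levels. Below those levels, every rule fails as badly as possible.

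\begin{theorem}
\label{thm:neg}
Let $\bp$ be any VN rule, and let $1\le k_n<r_n\le n$.
\begin{itemize}
\item[i.] If $\liminf k_n/r_n=0$, there are a fixed $\theta\in\mathfrak F_0$ and a subsequence along which $L_1^*(\theta)\to0$ and $L_{k_n}(\Phi_n;\theta)\to1$.
\item[ii.] If $k_n=o(r_n)$, there are $\theta_n\in\mathfrak F_0$ such that $L_1^*(\theta_n)\to0$ and $L_{k_n}(\Phi_n;\theta_n)\to1$ along the whole sequence.
\item[iii.] Suppose that $r_n=n^{1-o(1)}$, $0\le\beta<1$ and $\beta<\gamma<\frac{1+\beta}{3-\beta}$. There is a fixed $\theta\in\mathfrak F_0$ such that, along the whole sequence,
$$L^*_{\lceil n^\beta\rceil}(\theta)\to0\qquad\text{and}\qquad L_{\lceil n^\gamma\rceil}(\Phi_n;\theta)\to1.$$
\end{itemize}
\end{theorem}

Part ii has the form of \cite[Corollary 28]{LLP}, now with conditionally i.i.d.\ graphs and vanishing level-$1$ Bayes error. Parts i and iii remove the dependence of the model on $n$. The interval for $\gamma$ in part iii is nonempty for every $\beta<1$, and it equals $(0,1/3)$ when $\beta=0$. Combining Theorem~\ref{thm:pos} with part i and the inequality $L_k^*\le L_1^*$, we obtain the main result.

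\begin{theorem}
\label{thm:main}
For any sequences $1\le k_n<r_n\le n$, the following are equivalent.
\begin{itemize}
\item[i.] Some rule is level-$(k_n)$ consistent for every $\theta\in\mathfrak F$.
\item[ii.] Some rule is level-$(k_n)$ consistent for every $\theta\in\mathfrak F_0$.
\item[iii.] $\liminf_n k_n/r_n>0$.
\end{itemize}
\end{theorem}

For example, a rule that is level-$1$ consistent throughout $\mathfrak F$ exists exactly when the number of unseeded vertices stays bounded. The theorem also confirms the suspicion in \cite[Section 4.2]{LLP} that similar behavior across the two graphs does not suffice for global consistency.

\subsection{The hard graphons}
\label{sec:constr}

Fix $\alpha>0$, an integer $M\ge1$, and a set $\mathcal D$ of positive integers, called the \emph{active depths}. Put $\epsilon_d=2^{-\alpha d}\one\{d\in\mathcal D\}$.

A latent position $x=(d_x,\eta_x,\zeta_x,z_x)$ has independent coordinates under $\mu$. The \emph{depth} $d_x$ equals $d\ge1$ with probability $\omega_d=1/(d(d+1))$. The variables $\eta_x,\zeta_x$ and $z_x(1),z_x(2),\dots$ are uniform signs, and $z_x^l$ denotes the first $l$ entries of $z_x$. The \emph{tag} of $x$ is $(d_x,\eta_x,\zeta_x)$. It is encoded injectively by $g(x)=(4d_x+\eta_x+\zeta_x/2)^{-1}$.

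A \emph{codebook} is a sequence $S=(S_d)_{d\ge1}$ of arrays $S_d:\{\pm1\}^d\times\{\pm1\}^{Md}\to\{\pm1\}$. Define
\begin{align}
w(x,y)&=g(x)+\eta_y\,z_x(d_y)\one\{d_y\le Md_x\}+\eta_x\zeta_x\zeta_y\,\epsilon_{d_y}S_{d_y}\big(z_x^{d_y},z_y^{Md_y}\big),\label{eq:w}\\
W_S(x,y)&=\frac12+\frac{w(x,y)+w(y,x)}{24}.\notag
\end{align}
Since $|w|\le3$, the model $\theta_S=(\mu,W_S,0)$ belongs to $\mathfrak F_0$.

The first two terms of \eqref{eq:w} make the tag of $x$ and the first $Md_x$ entries of $z_x$ readable by anyone. The third writes a faint codeword for $z_x^d$ on the edges from $x$ to the vertices of depth $d$. A scheme that knows $S$ can decode it. Call $S_d$ \emph{good} if $|\sum_bS_d(a,b)S_d(a',b)|\le2^{Md}/2$ for all $a\ne a'$.

\begin{proposition}
\label{prop:oracle}
Fix $\kappa>0$. If $d\in\mathcal D$, $S_d$ is good and $2^{\alpha d}\le n^{1/2-\kappa}$, then
$$L_k^*(\theta_S)\le r2^{-d}/k+o(1),$$
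where the $o(1)$ term depends only on $n,\alpha,M$ and $\kappa$.
\end{proposition}

A scheme that does not know $S$ must learn it from the graphs. The next bound shows that the deep part of the codebook cannot be learned in time. We allow conditioning on an event in order to control all $n$ at once in Theorem~\ref{thm:neg}.iii.

\begin{proposition}
\label{prop:lower}
Let the entries of $S$ be independent uniform signs, and let $\mathcal E$ be an event determined by $S$ with $\p(\mathcal E)\ge e^{-\ell}$. Let $J\ge1$ be an integer, let $J'$ be the least active depth exceeding $J$, and put $\epsilon=2^{-\alpha J'}$. For every scheme $\Phi$,
$$\E\big[1-L_k(\Phi;\theta_S)\mid\mathcal E\big]\le\frac MJ+\frac{4J2^Jk}{r}+K_0\sqrt\Lambda,$$
where $K_0$ is an absolute constant and
$$\Lambda=\frac{\epsilon^2(\ell+n^2\epsilon^2)}{n}\big(n2^{-J'}+\log n\big)\big(n2^{-MJ'}+\log n\big).$$
\end{proposition}

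Both propositions, and Theorem~\ref{thm:neg}, are proved in Appendix~\ref{app:neg}.

\subsection{Other loss functions}

Within $\mathfrak F$, the threshold answers the question of \cite{LLP} about alternative losses. Take $r=n$, and write $\rank$ for the position of $\mo(v^*)$ in the list.

\begin{corollary}
Let $\psi:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Under the loss $\psi(\rank/n)$, the excess risk of $\hat\Phi_n$ tends to zero for every $\theta\in\mathfrak F$. Under the loss $\psi(\rank)$, with $\psi(1)<\psi(\infty)$, no rule has this property, even on $\mathfrak F_0$.
\end{corollary}

\begin{proof}
The first risk equals $\psi(1/n)+\sum_{k<n}\big(\psi(\frac{k+1}n)-\psi(\frac kn)\big)L_k$. The levels $k<\delta n$ have total weight at most $\psi(\delta+1/n)-\psi(0)$, and Theorem~\ref{thm:pos} covers the others. Let $n\to\infty$ and then $\delta\to0$. For the second loss, Theorem~\ref{thm:neg}.iii with $\beta=0$ makes the Bayes risk tend to $\psi(1)$ and the risk of the rule tend to $\psi(\infty)$.
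\end{proof}

Thus mean normalized rank admits a rule consistent for all of $\mathfrak F$, and mean reciprocal rank does not.

\section{Discussion}
\label{sec:disc}

The failure of universal consistency in VN requires neither a drifting distribution nor a change of behavior between the graphs. It occurs for two independent samples from one edge probability matrix, generated by one fixed graphon. What decides the matter in $\mathfrak F$ is the length of the list, and an analogue of Stone's theorem holds exactly at linear levels.

Several questions remain. For a fixed graphon and an arbitrary $k_n=o(r_n)$, we obtain error tending to one only along a subsequence. We do not know whether the exponent in Theorem~\ref{thm:neg}.iii is optimal. The positive result concerns dense graphs on a common vertex set, so sparsity and junk vertices are not covered. Finally, $\hat c$ involves a search over permutations. When $C=0$ it can be omitted, and two eigendecompositions suffice. We do not know whether a polynomial-time rule is consistent at linear levels throughout $\mathfrak F$.

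\appendix

\section{Proofs of the impossibility results}
\label{app:neg}

\subsection{Proof of Proposition~\ref{prop:oracle}}

Let $\widetilde W(x,y)=w(x,y)+w(y,x)-g(y)$. As functions of $(\eta_y,\zeta_y)$, the three terms of $w(x,y)$ are multiples of $1$, $\eta_y$ and $\zeta_y$. Of the two remaining terms, $\eta_xz_y(d_x)\one\{d_x\le Md_y\}$ is free of $(\eta_y,\zeta_y)$ and has mean zero over $z_y$, and the other is a multiple of $\eta_y\zeta_y$.

For $l\le Md$ and $a\in\{\pm1\}^d$, define the test functions
$$f_l(y)=\eta_y\one\{d_y=l\},\qquad f_a(y)=\zeta_yS_d(a,z_y^{Md})\one\{d_y=d\}.$$
For $Y\sim\mu$, orthogonality gives
\begin{align}
\E\,\widetilde W(x,Y)&=g(x),\label{eq:o1}\\
\E\,\widetilde W(x,Y)f_l(Y)&=\omega_l\,z_x(l)\one\{l\le Md_x\},\label{eq:o2}\\
\E\,\widetilde W(x,Y)f_a(Y)&=\omega_d\epsilon_d\eta_x\zeta_x\,2^{-Md}\sum_bS_d(z_x^d,b)S_d(a,b).\label{eq:o3}
\end{align}
At $x=X_i$, estimate \eqref{eq:o1} by $\frac1{n-1}\sum_{j\ne i}(24A_{ij}-12)-\int g\,d\mu$. Estimate \eqref{eq:o2} and \eqref{eq:o3} by
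$$U_i(f)=\frac1{n-1}\sum_{j\ne i}\big(24A_{ij}-12-g(X_j)\big)f(X_j).$$
Given $X_i$, these are unbiased averages of bounded i.i.d.\ variables. There are $n^{O(1)}$ of them, since $d=O(\log n)$. By Hoeffding's inequality, with probability $1-o(1)$ they are all within $n^{-1/2}\log n$ of their means, and so are their analogues for $B$. On this event, for large $n$, each graph can be decoded in three steps, without using its labels.

First, each value of $g$ at depth at most $Md$ is at distance at least $(4Md+3)^{-2}$ from every other value of $g$. So \eqref{eq:o1} identifies the vertices of depth at most $Md$, together with their tags.

Second, the statistics $U_i(f_l)$ are now computable. Since $\omega_l\ge(Md+1)^{-2}$, their signs reveal $z^{Md}$ at every vertex of depth $d$.

Third, the statistics $U_i(f_a)$ are now computable. The absolute value of \eqref{eq:o3} is $\omega_d\epsilon_d\ge n^{-1/2+\kappa}/(d+1)^2$ when $a=z_x^d$, and at most half of that otherwise. Maximizing $|U_i(f_a)|$ over $a$ therefore reveals $z^d$ at every vertex.

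List first the candidates whose decoded prefix in $G_2$ equals that of $v^*$ in $G_1$. When the decoding is correct, this fails only if at least $k$ other candidates share the prefix of $v^*$. By Markov's inequality, that has probability at most $r2^{-d}/k$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Draw $S$ from its law given $\mathcal E$, independently of $X$. Let $Q$ be the joint law of $(S,A,B)$ given $X$, and abbreviate $d_{X_i},z_{X_i}$ to $d_i,z_i$.

Call an ordered pair $(i,j)$, $i\ne j$, \emph{deep} if $d_j$ is active and exceeds $J$. Such a pair \emph{uses} the entry $S_{ij}=S_{d_j}(z_i^{d_j},z_j^{Md_j})$, and its \emph{deep term} is the third term of $w(X_i,X_j)$. Let $\mathcal Y=(S_1,\dots,S_J,A,B)$, and define the following function of $X$:
$$\Xi_i=\epsilon^2\sum_{j:\,(i,j)\text{ deep}}\E_Q\big[\E_Q(S_{ij}\mid\mathcal Y)^2\big].$$
We will use that the divergence of Bernoulli$(p)$ from Bernoulli$(b)$ is at most $6(p-b)^2$ when $1/4\le b\le3/4$. Edge probabilities stay in this range when deep terms are deleted.

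\medskip
\noindent\emph{Step 1: exchanging two candidates.}
For $i\in[r]$, let $D_i$ be the set of candidates with the same tag and the same prefix $z^J$ as $i$. Suppose that $Md_1\le J$, and let $u\in D_1\setminus\{1\}$. Define $Q^u$ like $Q$, except that the deep terms of the pairs $(1,j)$ and $(u,j)$ are deleted when $B$ is generated.

By \eqref{eq:w}, $w(y,X_1)=w(y,X_u)$ for all $y$, and $w(X_1,X_j)$ and $w(X_u,X_j)$ agree apart from their deep terms. So $Q^u$ is invariant under transposing $1$ and $u$ in $B$. By \eqref{eq:equiv}, $\E_{Q^u}p_1=\E_{Q^u}p_u$.

To compare the two laws of $\mathcal Y$, first reveal $S_1,\dots,S_J$, $A$ and the unmodified entries of $B$. These have the same joint law under $Q$ and $Q^u$. Then reveal the modified entries one at a time. Under $Q^u$, such an entry $B_{ij}$, $i\in\{1,u\}$, has a success probability determined by $X$ and $S_1,\dots,S_J$. Under $Q$, its conditional success probability differs from this by
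$$\pm\epsilon_{d_j}\E_Q(S_{ij}\mid\text{past})/24.$$
The past is a function of $\mathcal Y$. The chain rule and Jensen's inequality therefore give $\KL(Q_{\mathcal Y}\|Q^u_{\mathcal Y})\le(\Xi_1+\Xi_u)/2$. By Pinsker's inequality,
$$\E_Qp_1\le\E_Qp_u+\sqrt{\Xi_1+\Xi_u}.$$
This is trivially true for $u=1$ as well. Averaging over $u\in D_1$ and using $\sum_up_u=k$, we find that on $\{Md_1\le J\}$,
\begin{equation}
\label{eq:swap}
\E_Qp_1\le\frac k{|D_1|}+\frac1{|D_1|}\sum_{u\in D_1}\sqrt{\Xi_1+\Xi_u}.
\end{equation}

\noindent\emph{Step 2: averaging over $X$.}
We have $\p(Md_1>J)\le M/J$. Given $X_1$, the variable $|D_1|-1$ is Binomial$(r-1,q)$ with $q=\omega_{d_1}2^{-J}/4$, so $\E[1/|D_1|\mid X_1]\le1/(rq)$. Summing over $d_1\le J$, the first term of \eqref{eq:swap} contributes at most $4J2^Jk/r$. The sets $D_i$ form a partition of $[r]$, so exchangeability gives
$$\E\frac1{|D_1|}\sum_{u\in D_1}\Xi_u=\frac1r\E\sum_{i\in[r]}\frac1{|D_i|}\sum_{u\in D_i}\Xi_u=\frac1r\E\sum_{u\in[r]}\Xi_u=\E\,\Xi_1.$$
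By Jensen's inequality, the second term contributes at most $\sqrt{2\E\,\Xi_1}$. It remains to show that $\E\,\Xi_1=O(\Lambda)$.

\medskip
\noindent\emph{Step 3: the information about the deep entries.}
Fix $X$. Let $S'$ be the finite vector of distinct entries used by deep pairs, and let $\nu$ be the uniform law on its values. Let $Q^0$ be the law of $\mathcal Y$ when $S_1,\dots,S_J$ are uniform and all deep terms are deleted from both graphs.

A sign with mean $m$ has divergence at least $m^2/2$ from a uniform sign. Divergence from a product measure is at least the sum of the marginal divergences. Hence
\begin{align*}
\frac12\sum_{\sigma\in S'}\E_Q\big[\E_Q(\sigma\mid\mathcal Y)^2\big]
&\le\KL(Q_{S',\mathcal Y}\,\|\,\nu\otimes Q_{\mathcal Y})\\
&\le\KL(Q_{S',\mathcal Y}\,\|\,\nu\otimes Q^0)\le\ell+n^2\epsilon^2.
\end{align*}
The last inequality is the chain rule. The law of $(S',S_1,\dots,S_J)$ has density at most $e^\ell$ with respect to the uniform law. Given these signs, each of the fewer than $n^2$ independent edge indicators contributes at most $6(2\epsilon/24)^2$.

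Let $N$ be the largest number of deep pairs using a single entry. Then $\sum_{i\in[n]}\Xi_i\le2N\epsilon^2(\ell+n^2\epsilon^2)$, and by exchangeability
$$\E\,\Xi_1\le2\epsilon^2(\ell+n^2\epsilon^2)\,\E N/n.$$
Let $N_l$ be the largest number of vertices sharing a prefix of length $l$, so that $N\le N_{J'}N_{MJ'}\le n^2$. A binomial variable is at least $t$ with probability at most $2^{-t}$ once $t$ is at least six times its mean. A union bound over the vertices gives $N_l\le1+6n2^{-l}+3\log_2n$ with probability at least $1-n^{-2}$. Thus
$$\E N=O\big((n2^{-J'}+\log n)(n2^{-MJ'}+\log n)\big),$$
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}

Let $S$ be uniformly random. By Hoeffding's inequality, $S_d$ fails to be good with probability at most $4^d\exp(-2^{Md}/8)$. This is summable, so almost surely $S_d$ is good for all large $d$.

\medskip
\noindent\emph{Part i.}
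Take $\alpha=1/6$, $M=1$ and $t_0=1$. Choose $n_1<n_2<\cdots$ recursively so that
$$t_j:=\lceil2\log_2n_j\rceil\ge2t_{j-1},\qquad t_{j-1}2^{t_{j-1}}\frac{k_{n_j}}{r_{n_j}}\le2^{-j},\qquad n_j^{-1/6}\log n_j\le2^{-j}.$$
This is possible because $\liminf k_n/r_n=0$. Let $\mathcal D=\{t_1,t_2,\dots\}$.

At $n=n_j$, apply Proposition~\ref{prop:lower} with $\ell=0$, $J=t_{j-1}$ and $J'=t_j$. Here $\epsilon\le n^{-1/3}$ and $n2^{-J'}\le1$, so $\Lambda=O(n^{-1/3}\log^2n)$. The expected success probability is therefore $O(2^{-j})$. Summing over $j$ shows that $L_{k_{n_j}}(\Phi_{n_j};\theta_S)\to1$ for almost every $S$. Also $2^{\alpha t_j}\le2n_j^{1/3}$, so for almost every $S$, Proposition~\ref{prop:oracle} gives $L_1^*(\theta_S)\le1/n_j+o(1)$ at $n=n_j$.

\medskip
\noindent\emph{Part ii.}
Keep $\alpha$ and $M$. For each $n$, let $d=\lceil2\log_2n\rceil$ be the only active depth. Choose $J=J_n<d$ tending to infinity so slowly that $J2^Jk_n/r_n\to0$. As in part i, the expected success probability tends to zero. By Markov's inequality, for large $n$ we can choose a codebook with $S_d$ good and success probability $o(1)$. Proposition~\ref{prop:oracle} gives $L_1^*\to0$.

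\medskip
\noindent\emph{Part iii.}
Let every depth be active. At $\alpha=\frac1{2(1-\beta)}$ we have $\frac2{1+4\alpha}=1-\frac{1+\beta}{3-\beta}<1-\gamma$. Taking $\alpha$ slightly smaller, we can choose $a$ and $b$ with
$$1-\beta<a<\frac1{2\alpha},\qquad \frac2{1+4\alpha}<b<1-\gamma.$$
Fix an integer $M\ge1/b$. Proposition~\ref{prop:oracle} with $d=\lceil a\log_2n\rceil$ gives $L^*_{\lceil n^\beta\rceil}(\theta_S)\le n^{1-a-\beta}+o(1)\to0$ for almost every $S$.

Now let $k=\lceil n^\gamma\rceil$, $J=\lceil b\log_2n\rceil$ and $\ell=2\log n$. Then
$$\frac{J2^Jk}r=n^{b+\gamma-1+o(1)}\to0,\qquad \Lambda=O\big(n^{-b}\log^2n+n^{2-b(1+4\alpha)}\log n\big)\to0.$$
For $\delta>0$, let $\mathcal E_n=\{S:1-L_k(\Phi_n;\theta_S)>\delta\}$. If $\p(\mathcal E_n)\ge n^{-2}$ for infinitely many $n$, Proposition~\ref{prop:lower} applied to $\mathcal E_n$ would give $\delta\le o(1)$. So $\p(\mathcal E_n)<n^{-2}$ for all large $n$. The Borel--Cantelli lemma, applied for each rational $\delta$, shows that $L_k(\Phi_n;\theta_S)\to1$ for almost every $S$. \qed

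\section{Proofs of the consistency results}
\label{app:pos}

\subsection{Proofs of Lemma~\ref{lem:twin} and Theorem~\ref{thm:pos}}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
By Fubini's theorem, almost surely every $u\in\I\setminus\{1\}$ satisfies $W(X_1,X_j)=W(X_u,X_j)$ for all $j\ne1,u$, and the covariance vanishes on every pair containing $1$ or $u$. Given $X$, transposing $1$ and $u$ in $B$ thus preserves the law of $(A,B)$. By \eqref{eq:equiv}, $\p(u\in\Lk\mid X)$ is constant over $u\in\I$. Sum over $\I$ and use $|\Lk\cap\I|\le\min(k,|\I|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By Propositions~\ref{prop:align} and~\ref{prop:corr}, proved below, there is a sequence $\tau_n\downarrow0$ with $\max_u\p(|\hat s(u)-s(u)|>\tau_n)\to0$. For $u\ne1$, the law of $s(u)$ depends on neither $u$ nor $n$, so $\p(0<s(u)\le2\tau_n)\to0$. Hence $\hat\I=\{u\in[r]:\hat s(u)\le\tau_n\}$ satisfies
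$$\xi_n:=\max_u\p(u\in\hat\I\,\triangle\,\I)\to0.$$
Let $b=|\hat\I\,\triangle\,\I|$, so that $\E b\le r\xi_n$. Note that $\hat\I$ is an initial segment of the list.

If $|\I|\le k/2$, the scheme can fail only if $1\notin\hat\I$ or $b>k/2$. If $|\I|>k/2$, we use
$$|\Lk\cap\I|\ge\min(k,|\hat\I|)-|\hat\I\setminus\I|\ge\min(k,|\I|)-b.$$
By Lemma~\ref{lem:twin}, the conditional error given $X$ is then at most $(1-k/|\I|)_++2\E[b\mid X]/k$. Combining the two cases,
$$\E(1-k/|\I|)_+\le L_k^*(\theta)\le L_k(\hat\Phi_n;\theta)\le\E(1-k/|\I|)_++\xi_n(1+2r/k).\qedhere$$
\end{proof}

\subsection{Proof of Proposition~\ref{prop:align}}
\label{app:align}

Identify a function $f$ on $\Omega$ with the vector $(f(X_i))_i$. Write $\langle f,g\rangle_n=n^{-1}\sum_if(i)g(i)$, with norm $\|\cdot\|_n$. Let $\G_nf=\sqrt n(\langle f,1\rangle_n-\int f\,d\mu)$ and $H=A/n$. For bounded $f$ and $g$,
\begin{align}
\|Hf-Tf\|_n&=O_P(n^{-1/2}),\qquad \max_i|(Hf)(i)-(Tf)(X_i)|=o_P(1),\label{eq:F1}\\
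\langle g,Hf-Tf\rangle_n&=n^{-1/2}\G_n(f\,Tg)+O_P(n^{-1}).\label{eq:F2}
\end{align}
The bounds \eqref{eq:F1} follow by conditioning on $X_i$ and using, respectively, a variance bound and Hoeffding's inequality. For \eqref{eq:F2}, replacing $A_{ij}$ by $W(X_i,X_j)$ in $\langle g,Hf\rangle_n$ costs $O_P(n^{-1})$. The Hoeffding decomposition of the resulting $U$-statistic is
$$\int g\,Tf\,d\mu+n^{-1/2}\G_n(g\,Tf+f\,Tg)+O_P(n^{-1}),$$
and we subtract $\langle g,Tf\rangle_n$. By linearity, these estimates are uniform over bounded subsets of any fixed finite-dimensional space of bounded functions.

We also use the convergence of the spectra of $W$-random graphs \cite[Section 11.6]{Lovasz}. For each fixed $a$, $\hat\lambda_a$ converges in probability to the $a$th largest positive eigenvalue of $T$, and $\hat\lambda_{n+1-a}$ to the $a$th most negative one. Eigenvalues are counted with multiplicity, and the limit is zero if there is no such eigenvalue. All of these facts apply to $B$ as well.

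Fix an eigenvalue $\lambda\ne0$ of $T$, with eigenspace $\mathcal H$ and orthonormal basis $\phi=(\phi_1,\dots,\phi_l)^T$. These functions are bounded, because $T$ maps $L^2$ into $L^\infty$. Put $f_q=q^T\phi$ for $q\in\R^l$. The matrix $\Gamma_n=\G_n(\phi\phi^T)$ depends only on $X$, and it converges in law to a Gaussian matrix $\Gamma$.

Let $K\subset\R^l$ be the support of $\phi(X_1)$; it spans $\R^l$. Say that a subspace $V$ \emph{splits} if $K\subset V\cup V^\perp$. If $V'\subset V$ both split, then so does $V\cap V'^\perp$. We may therefore write $\R^l$ as an orthogonal sum of minimal nonzero splitting subspaces, which we call \emph{components}. Every matrix in $\mathcal K=\operatorname{span}\{zz^T:z\in K\}$ preserves each component, and $\mathcal K$ contains $I$, $\Gamma_n$ and $\Gamma$. If such a matrix has simple spectrum, each of its eigenvectors lies in a component.

\begin{lemma}
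\label{lem:generic}
Almost surely, $\Gamma$ has simple spectrum. If $F$ is a homogeneous polynomial that does not vanish identically on a component $V$, then almost surely no eigenvector of $\Gamma$ in $V$ is a zero of $F$.
\end{lemma}

\begin{proof}
Adding an independent Gaussian multiple of $I$ affects neither claim and gives $\Gamma$ a density on $\mathcal K$. So it suffices to prove the claims for Lebesgue-almost every matrix in $\mathcal K$.

Take a basis $z_1,\dots,z_l\in K$. Choose $t_1,t_2,\dots>0$ successively, each small enough that adding $t_jz_jz_j^T$ creates one new small positive eigenvalue and keeps the earlier ones distinct. Then $\sum_jt_jz_jz_j^T$ has simple spectrum. The discriminant is thus a nonzero polynomial on $\mathcal K$, which proves the first claim.

Cover the matrices with simple spectrum by countably many open balls on which the eigenvalues and unit eigenvectors are real analytic. If the second claim fails, then on some ball $\mathcal B$ there is an analytic eigenpair $(\nu,q)$, with $q\in V$, such that $F\circ q$ vanishes on a set of positive measure. It then vanishes on all of $\mathcal B$.

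We claim that $V'=\operatorname{span}q(\mathcal B)$ splits. Let $z\in K\setminus V'^\perp$, and choose $\Gamma_0\in\mathcal B$ with $z^Tq(\Gamma_0)\ne0$. Along $\Gamma_0+tzz^T$, the eigenpair $(\nu_t,q_t)$ satisfies
$$\dot\nu_0=(z^Tq_0)^2>0,\qquad(\nu_t-\Gamma_0)q_t=t(z^Tq_t)z.$$
So $(x-\Gamma_0)^{-1}z\in V'$ for all $x$ in an interval. This function of $x$ is rational, so the inclusion holds for all large $x$. Multiplying by $x$ and letting $x\to\infty$ gives $z\in V'$. Thus $V'$ splits, and $V'=V$ by minimality.

Now choose a basis $(z_j)$ of $V$ from $K$. None of the analytic functions $z_j^Tq$ vanishes identically, so all are nonzero at some $\Gamma_0\in\mathcal B$. There, the derivative of $q$ in the direction $z_jz_j^T$ is $(z_j^Tq)(\nu-\Gamma_0)^+z_j$, where $+$ denotes the pseudoinverse. These vectors span $V\cap q^\perp$. Hence $q(\mathcal B)$ contains an open subset of the unit sphere of $V$. By homogeneity $F$ vanishes on $V$, a contradiction.
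\end{proof}

Renumber the $l$ eigenpairs of $H$ whose eigenvalues tend to $\lambda$ as $(\hat\lambda_a,\hat f_a)$, $a\in[l]$, in decreasing order. Do the same for $B$. Let $q_1,\dots,q_l$ be orthonormal eigenvectors of $\lambda\Gamma_n$, in decreasing order of eigenvalue.

\begin{lemma}
\label{lem:vec}
With probability tending to one, these eigenvalues of $H$ are simple. Moreover, $\hat\lambda_a-\lambda=O_P(n^{-1/2})$ and $\min_\pm\|\pm\hat f_a-f_{q_a}\|_n=O_P(n^{-1/2})$. The same holds for $B$, with the same $q_a$.
\end{lemma}

\begin{proof}
Write $\phi_b=\sum_{a\le l}Q_{ab}\hat f_a+\delta_b$, with $\delta_b$ orthogonal to $\hat f_1,\dots,\hat f_l$. The other eigenvalues of $H$ stay away from $\lambda$, so \eqref{eq:F1} gives $\|\delta_b\|_n=O_P(n^{-1/2})$. Hence $Q^TQ=I+O_P(n^{-1/2})$, and $Q=U+O_P(n^{-1/2})$ for an orthogonal matrix $U$.

Evaluating $\langle\phi_a,(H-\lambda)\phi_b\rangle_n$ by \eqref{eq:F2} gives
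$$Q^T\operatorname{diag}\big(\sqrt n(\hat\lambda_a-\lambda)\big)Q=\lambda\Gamma_n+O_P(n^{-1/2}).$$
So the diagonal matrix is $O_P(1)$, and we may replace $Q$ by $U$ in this identity. By Lemma~\ref{lem:generic}, the reciprocals of the eigenvalue gaps of $\Gamma_n$ are $O_P(1)$. Weyl's inequality now gives simplicity, and the Davis--Kahan theorem shows that row $a$ of $U$ is $\pm q_a^T+O_P(n^{-1/2})$. Finally, $\|\sum_bU_{ab}\phi_b-\hat f_a\|_n=O_P(n^{-1/2})$.
\end{proof}

\begin{lemma}
\label{lem:sign}
Orient both $\hat f_a$ and $\hat f_a'$ to be close to $f_{q_a}$. Then the sum in \eqref{eq:sign} is strictly positive with probability tending to one.
\end{lemma}

\begin{proof}
Drop the index $a$, and write $f=f_q$ and $\hat f=f+e$. Throughout, $p\in\{3,5,7\}$. Since $\sum_ie(i)^2=O_P(1)$, also $\sum_i|e(i)|^j=O_P(1)$ for each $j\ge2$. Therefore
\begin{equation}
\label{eq:mom}
m_p(\hat f)=m_p(f)+p\langle f^{p-1},e\rangle_n+O_P(n^{-1}).
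\end{equation}
Let $F_p(q)=\int f_q^p\,d\mu$. Call a component \emph{flat} if $F_3,F_5,F_7$ all vanish on it. We argue separately on the event that $q$ lies in a given component $V$. On the matrices in $\mathcal K$ with simple spectrum, this component is locally constant and $\pm q$ is continuous.

If $V$ is not flat, the sum in \eqref{eq:sign} equals $\sum_pF_p(q)^2+o_P(1)$. The claim follows from Lemma~\ref{lem:generic} and the continuous mapping theorem.

Suppose that $V$ is flat. For $q\in V$, we have $\phi\in V$ almost everywhere on $\{f_q\ne0\}$. Differentiating $F_p|_V=0$ once and twice therefore shows that, in $L^2(\mu)$,
\begin{equation}
\label{eq:orth}
f^{p-1}\perp\mathcal H,\qquad f^3,f^5\perp\mathcal Q:=\operatorname{span}\{1,\ \phi_b\phi_{b'}:b,b'\in[l]\}.
\end{equation}
Let $R$ equal $(\lambda-T)^{-1}$ on $\mathcal H^\perp$ and zero on $\mathcal H$, and put $\psi=Rf^{p-1}$. Then $\lambda\psi=f^{p-1}+T\psi$. As $q$ varies, $\psi$ thus stays in a bounded subset of a fixed finite-dimensional space of bounded functions.

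We have $(\lambda-H)e=(\lambda-\hat\lambda)\hat f+Hf-Tf$. Also $\langle\psi,\hat f\rangle_n=O_P(n^{-1/2})$, because $\psi\perp\mathcal H$. Hence \eqref{eq:F1} and \eqref{eq:F2} give
\begin{align*}
\langle f^{p-1},e\rangle_n&=\langle(\lambda-H)\psi,e\rangle_n+O_P(n^{-1})\\
&=\langle\psi,Hf-Tf\rangle_n+O_P(n^{-1})=n^{-1/2}\G_n(f\,T\psi)+O_P(n^{-1}).
\end{align*}
Substituting in \eqref{eq:mom} and using $F_p(q)=0$, we obtain
$$\sqrt n\,m_p(\hat f)=\G_n(I_{p,q})+o_P(1),\qquad I_{p,q}=f_q^p+p\,f_q\,TRf_q^{p-1}.$$
The leading term depends only on $X$, so it is the same for $\hat f'$. Thus $n$ times the sum in \eqref{eq:sign} equals $\sum_p\G_n(I_{p,q})^2+o_P(1)$.

On the finite-dimensional space spanned by $\mathcal Q$ and the $I_{p,q}$, the process $\G_n$ converges in law to a Gaussian process $\G$, with $\Gamma=\G(\phi\phi^T)$. In the limit, $\pm q$ is a function of $\Gamma$. For fixed $h$, the conditional variance of $\G(h)$ given $\Gamma$ is the squared $L^2$ distance from $h$ to $\mathcal Q$. So the limit $\sum_p\G(I_{p,q})^2$ is almost surely positive, provided that for every unit $q\in V$ some $I_{p,q}$ lies outside $\mathcal Q$.

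If both $I_{5,q}$ and $I_{7,q}$ were in $\mathcal Q$, then \eqref{eq:orth} would give
\begin{align*}
0&=\int f^5I_{5,q}\,d\mu=\int f^{10}\,d\mu+5\int f^6\,TRf^4\,d\mu,\\
0&=\int f^3I_{7,q}\,d\mu=\int f^{10}\,d\mu+7\int f^4\,TRf^6\,d\mu.
\end{align*}
The operator $TR$ is self-adjoint, so the last integrals in the two lines are equal. This forces $\int f^{10}\,d\mu=0$, contradicting $\int f^2\,d\mu=1$.
\end{proof}

We can now prove the proposition. The moments in \eqref{eq:sign} are odd. By Lemma~\ref{lem:sign}, with probability tending to one the rule \eqref{eq:sign} leaves $\hat f_a$ and $\hat f_a'$ close to $\sigma_af_{q_a}$ for one common sign $\sigma_a$. Since $|(He)(v)|\le\|e\|_n$ for every vector $e$, \eqref{eq:F1} gives, uniformly in $v$,
$$\hat\lambda_a^2\hat f_a(v)=\hat\lambda_a(H\hat f_a)(v)=\sigma_a\lambda^2f_{q_a}(X_v)+o_P(1),$$
and likewise for $B$. The $q_a$ are orthonormal. So the indices attached to $\lambda$ contribute $\lambda^4\|\phi(X_v)-\phi(X_u)\|^2+o_P(1)$ to $\hat\Delta(v,u)^2$. The leading term is the contribution of $\mathcal H$ to $\Delta(X_v,X_u)^2$.

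Choose $\delta>0$ such that $\pm\delta$ are not eigenvalues of $T$, and apply the above to the finitely many eigenvalues with $|\lambda|>\delta$. For the remaining indices, whichever eigenvectors are chosen,
$$\sum_{|\hat\lambda_a|\le\delta}\hat\lambda_a^4\hat f_a(v)^2\le\delta^2\sum_{a=1}^n\hat\lambda_a^2\hat f_a(v)^2=\frac{\delta^2}n\sum_jA_{vj}\le\delta^2.$$
The same bound holds for $B$, and for $T$ by Bessel's inequality. Hence $\max_{v,u}|\hat\Delta(v,u)-\Delta(X_v,X_u)|\le4\delta+o_P(1)$, and $\delta$ can be taken arbitrarily small. \qed

\subsection{Proof of Proposition~\ref{prop:corr}}

Let $P$ and $\mathbf C$ be the matrices with zero diagonal and off-diagonal entries $W(X_i,X_j)$ and $C(X_i,X_j)$.

\medskip
\noindent\emph{Step 1: centering.}
We first recall the standard argument \cite{Chatterjee,Xu} that $\|\hat P-P\|_F=o_P(n)$. Put $\tau=n^{4/5}$. Counting closed walks gives $\E\tr(A-P)^4\le2n^3$, so $\|A-P\|\le\tau/2$ with probability tending to one. The unclipped estimate $\tilde P$ minimizes $\|A-L\|_F^2+\tau^2\rank L$ over matrices $L$. If $\tilde P$ has rank $\tilde m$ and $L$ has rank at most $m$, then on that event
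$$\|\tilde P-P\|_F^2\le\|L-P\|_F^2+\tau\sqrt{m+\tilde m}\,\|\tilde P-L\|_F+\tau^2(m-\tilde m).$$
The middle term is at most $\tau^2(m+\tilde m)+\frac14\|\tilde P-L\|_F^2$. It follows that
$$\|\tilde P-P\|_F^2\le3\|L-P\|_F^2+4\tau^2m.$$
Take $L_{ij}=W_m(X_i,X_j)$, where $W_m$ is the rank-$m$ spectral truncation of $W$. Let $n\to\infty$ and then $m\to\infty$. Clipping does not increase the error, so the claim follows, for both graphs.

\medskip
\noindent\emph{Step 2: uniform approximation of $Z^\pi$.}
Let $\tilde Z^\pi_{ij}=(A-P)_{ij}(B-P)_{\pi(i)\pi(j)}$. All factors are bounded by one, so Step 1 gives $\max_\pi\|Z^\pi-\tilde Z^\pi\|_F=o_P(n)$.

Let $\Pi_\pi$ be the coordinate projection onto the fixed points of $\pi$. The matrix $\E[\tilde Z^\pi\mid X]$ agrees with $\Pi_\pi\mathbf C\Pi_\pi$ except in at most $n$ entries, which come from the $2$-cycles of $\pi$.

Put $D^\pi=\tilde Z^\pi-\E[\tilde Z^\pi\mid X]$. For $x,y\in\{\pm1\}^n$, changing one pair $(A_{ij},B_{ij})$ changes $x^TD^\pi y$ by at most $4$. McDiarmid's inequality gives
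$$\p\big(|x^TD^\pi y|>\delta n^2\mid X\big)\le2e^{-\delta^2n^2/4}.$$
There are only $4^nn!$ triples $(x,y,\pi)$, so $\max_{x,y,\pi}|x^TD^\pi y|=o_P(n^2)$. For a symmetric matrix $D$ with entries bounded by $2$,
$$\|D\|_4^4=\sum_{k,l}D_{kl}\sum_{i,j}D_{li}D_{ij}D_{jk}\le8n^2\max_{x,y}|x^TDy|.$$
Since $\|\cdot\|_4\le\|\cdot\|_F$, we conclude that
\begin{equation}
\label{eq:unif}
\max_\pi\|Z^\pi-\Pi_\pi\mathbf C\Pi_\pi\|_4=o_P(n).
\end{equation}

\noindent\emph{Step 3: the maximizers.}
Let $\pi\in\mathcal P$, $\Pi=\Pi_\pi$ and $\Pi^\perp=I-\Pi$. All estimates in this step are uniform over $\mathcal P$. Comparing $\pi$ with the identity in \eqref{eq:unif} gives $\|\Pi\mathbf C\Pi\|_4\ge\|\mathbf C\|_4-o_P(n)$. On the other hand,
$$\|\mathbf C\|_4^4=\|\mathbf C^2\|_F^2\ge\|\Pi\mathbf C^2\Pi\|_F^2+\|\Pi^\perp\mathbf C^2\Pi^\perp\|_F^2\ge\|\Pi\mathbf C\Pi\|_4^4+\|\mathbf C\Pi^\perp\|_4^4.$$
As $\|\mathbf C\|_4\le n$, this yields $\|\mathbf C\Pi^\perp\|_4=o_P(n)$. Since $\mathbf C-\Pi\mathbf C\Pi=\mathbf C\Pi^\perp+\Pi^\perp\mathbf C\Pi$, both $\Pi\mathbf C\Pi$ and $Z^\pi$ are within $o_P(n)$ of $\mathbf C$ in $\|\cdot\|_4$.

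For symmetric $Z,Z'$ with entries bounded by one, H\"older's inequality for Schatten norms bounds the trace norm of $Z^4-Z'^4$ by $4n^3\|Z-Z'\|_4$. Hence
$$\frac1n\sum_i|c_i(Z)-c_i(Z')|\le\frac4n\|Z-Z'\|_4.$$
Moreover, $c(x)$ is the density of $4$-cycles rooted at $x$ in the kernel $C$. A variance bound given $X_i$ shows that $\E|c_i(\mathbf C)-c(X_i)|\to0$. Finally, $c_i(\Pi\mathbf C\Pi)=0$ whenever $\pi(i)\ne i$. These facts show that the bounded quantities
$$e_i^\pi=|c_i(Z^\pi)-c(X_i)|+c(X_i)\one\{\pi(i)\ne i\}$$
satisfy $\E\max_{\pi\in\mathcal P}n^{-1}\sum_ie_i^\pi\to0$.

\medskip
\noindent\emph{Step 4: individual vertices.}
Either $\pi$ fixes $u$, or it moves both $u$ and $\pi^{-1}(u)$. In both cases,
$$|c_{\pi^{-1}(u)}(Z^\pi)-c(X_u)|\le e_u^\pi+e^\pi_{\pi^{-1}(u)}.$$
If $\one\{\pi(v)\ne u\}\ne\one\{v\ne u\}$, then $\pi$ moves both $v$ and $u$, so $c(X_v)+c(X_u)\le e_v^\pi+e_u^\pi$. Therefore
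$$\Big|\hat c(v,u)-\one\{v\ne u\}\big(c(X_v)+c(X_u)\big)\Big|\le\frac1{|\mathcal P|}\sum_{\pi\in\mathcal P}\big(2e_v^\pi+2e_u^\pi+e^\pi_{\pi^{-1}(u)}\big).$$
Relabeling $X$, $A$ and $B$ simultaneously preserves their law and conjugates $\mathcal P$. So each of the three averages on the right has an expectation that does not depend on its vertex. The expectation of the right side is thus at most $5\,\E\max_{\pi\in\mathcal P}n^{-1}\sum_ie_i^\pi$, which tends to zero. \qed

\end{document}
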